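\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{hyperref}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\db}{\bar\delta}
\newcommand{\pb}{\bar p}
\newcommand{\pl}{\underline p}
\DeclareMathOperator{\rad}{rad}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{ShiftMean: Attaining the Minimax Error of Fair Distributed Learning\\ under Label Poisoning Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FairMean gives each client gradient a loss-dependent weight in $[1,1+\kappa]$. If a fraction $\delta$ of the clients have poisoned labels, its stationarity guarantee has the error floor $\delta[(1+\kappa)A+2\kappa G]$, where $G$ bounds the regular gradients and $A$ bounds the deviation of the poisoned ones. We determine the smallest floor that any algorithm can guarantee under the same assumptions, up to absolute constants for $\delta\le1/2$ and with the exact leading constant as $\delta\to0$. It is attained by ShiftMean, which subtracts a common scalar from all weights. For small $\delta$ there is a transition at $A=\kappa G/(2+\kappa)$. Above it, the term in $G$ can be removed, and on an explicit parameter range the minimax floor equals $\delta(1+\kappa)A$ exactly. Below it, a term in $G$ is unavoidable. For small $\kappa$, that term is of order $\delta\kappa^2G$ if the number of poisoned clients is known and of order $\delta\kappa G$ if only an upper bound is known. For globally smooth losses, we also enlarge the admissible stepsize and dispense with bounded gradients.
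\end{abstract}

\section{Introduction}
\label{sec:introduction}

A model trained on the average loss of many clients can serve some of them badly. Fair objectives such as $q$-FFL~\cite{li2020qffl} respond by passing each local loss through a convex transformation, so that the worst-served clients receive the most weight. Clients with corrupted labels also tend to have high losses, and they receive the same preference.

Several methods add a screening step to a fair objective. H-nobs~\cite{zhou2023hnobs} screens updates by their norms, and FUSE~\cite{sun2026fuse} compares them with directions computed from trusted data. FairMean, due to Zheng, Zhang, and Liu~\cite{zheng2026fairmean}, keeps all updates and confines the weights to $[1,1+\kappa]$. Its main guarantee~\cite[Theorem~2]{zheng2026fairmean} bounds the average squared gradient norm of the fair objective after $T$ rounds by $O(1/T)+\epsilon_{\mathrm{FM}}^2$, where
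\begin{equation}
\epsilon_{\mathrm{FM}}:=\delta\big[(1+\kappa)A+2\kappa G\big].
\label{eq:old}
\end{equation}
Here $\delta$ is the poisoned fraction, $G$ bounds the regular gradients, and $A$ bounds the distance of a poisoned gradient from their mean. We know of no better bound for this problem, and of no lower bound that captures its dependence on $\kappa$.

The average-loss objective is better understood. Peng et al.~\cite{peng2025mean} prove that the mean aggregator has squared error $O(\delta^2A^2)$ under label poisoning and that this order is optimal for sufficiently heterogeneous data. They treat decentralized networks in~\cite{peng2026topology}. Tight bounds are also known under Byzantine attacks~\cite{karimireddy2022bucketing,allouah2023tight}. These results do not settle the fair problem. Even when $A=0$, reweighting can move a poisoned gradient about $\kappa G$ away from the reweighted regular mean, so applying~\cite{peng2025mean} to the transformed losses only recovers the order in~\eqref{eq:old}. We therefore ask: \textbf{how much error under label poisoning is forced by the fair objective itself?}

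We answer this with a new method, ShiftMean, and matching lower bounds. Our contributions are: \emph{(i)} guarantees under the assumptions of~\cite{zheng2026fairmean} that remove the term $2\kappa G$ when $A$ is not small and an upper bound on $\delta$ is known, and reduce it to about $\kappa^2G/(4+2\kappa)$ for every $A$ when $\delta$ is known and small; \emph{(ii)} lower bounds for all algorithms, which match these guarantees in order, in the leading constant, and exactly on an explicit parameter range; and \emph{(iii)} for globally smooth losses, a stepsize that depends only on $\kappa$ and the smoothness constant, and a guarantee without bounded gradients.

We borrow several tools. Lower bounds from indistinguishable instances appear in~\cite{karimireddy2022bucketing,allouah2023tight,peng2025mean}. Estimating an unknown honest average by the center of a smallest enclosing ball is studied in~\cite{cambus2023centroid}. Descent under combined absolute and relative gradient errors is analyzed in~\cite{ajalloeian2020biased} and applied to Byzantine learning in~\cite{gaucher2026inexact}. Our stepsize uses the self-bounding property of nonnegative smooth functions~\cite{srebro2010smoothness}.

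\section{Problem Formulation}
\label{sec:problem}

We use the model of~\cite{zheng2026fairmean}. The $n$ clients are split into a regular set $\cR$ of size $r\ge1$ and a poisoned set $\cP$ of size $p$, and $\delta:=p/n$. The split is fixed and hidden from the server.

\begin{definition}
\label{def:poisoning}
As in~\cite{peng2025mean,zheng2026fairmean}, a poisoned client executes the protocol correctly on relabeled data. We write $f_i:\R^d\to[0,\infty)$ for the differentiable loss that client $i$ actually evaluates, so for $i\in\cP$ it is the loss after relabeling.
\end{definition}

For $\kappa,\tau>0$, the transformation of~\cite{zheng2026fairmean} and its derivative are
\[
\phi(z):=z+\kappa\big[z-\tau\log(1+z/\tau)\big],\qquad
a(z):=\phi'(z)=1+\frac{\kappa z}{z+\tau}.
\]
For a set $S$ of clients, let
\[
F_S(w):=\frac1{|S|}\sum_{i\in S}f_i(w),\qquad
\Phi_S(w):=\frac1{|S|}\sum_{i\in S}\phi(f_i(w)).
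\]
The goal is to approach a stationary point of the nonnegative function $\Phi_\cR$.

\begin{definition}
\label{def:floor}
For iterates $w^0,w^1,\ldots$, let $\cG_T:=T^{-1}\sum_{t=0}^{T-1}\|\nabla\Phi_\cR(w^t)\|^2$. The \emph{error floor} is $\limsup_{T\to\infty}(\E\,\cG_T)^{1/2}$, where the expectation covers any randomness of the algorithm.
\end{definition}

The best floor depends on what the server knows about $p$. We describe this knowledge by integers $0\le\pl\le p\le\pb<n$ with $\pb\ge1$, and put
\[
\db:=\pb/n,\qquad \beta:=\pl/\pb.
\]
Thus $\beta=1$ means that $p$ is known, and $\beta=0$ means that only an upper bound is known.

\section{Proposed ShiftMean}
\label{sec:method}

Let $G$ and $A$ be the constants in~\eqref{eq:old}, which Assumption~\ref{ass:bounded} specifies below. Define
\[
K:=1+\kappa,\qquad b:=1+\frac\kappa2,\qquad
\theta:=\frac{\kappa}{2+\kappa},\qquad M:=\theta G.
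\]
Every weight lies in $[1,K]=[(1-\theta)b,(1+\theta)b]$. Hence
\begin{equation}
\Big\|\nabla F_\cR-\frac1b\nabla\Phi_\cR\Big\|
=\Big\|\frac1r\sum_{i\in\cR}\Big(1-\frac{a(f_i)}b\Big)\nabla f_i\Big\|
\le\frac\theta r\sum_{i\in\cR}\|\nabla f_i\|\le M.
\label{eq:key}
\end{equation}
The mean gradient $\nabla F_\cR$ need not vanish at a stationary point of $\Phi_\cR$, but by~\eqref{eq:key} its norm there is at most $M$. Poisoned gradients lie within $A$ of $\nabla F_\cR$, so they push the model in that direction even when $A=0$.

The server can estimate this push from the \emph{unweighted} mean of all gradients and cancel most of it. Subtracting a multiple of that mean amounts to lowering all weights by the same \emph{shift} $s^t$, as in Algorithm~\ref{alg:shiftmean}. No client is discarded, and the order of the weights is preserved.

\begin{algorithm}[H]
\caption{ShiftMean}
\label{alg:shiftmean}
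\begin{algorithmic}[1]
\REQUIRE $w^0$, $T$, stepsize $\alpha>0$, and a rule for the shift $s^t$ and the normalizer $\lambda$
\FOR{$t=0,\ldots,T-1$}
\STATE Every client $i$ receives $w^t$ and sets $a_i^t\gets a(f_i(w^t))$
\STATE It projects $\nabla f_i(w^t)$ onto $\{x:\|x\|\le G\}$ to obtain $g_i^t$, and returns $(a_i^t,g_i^t)$
\STATE $u^t\gets\frac1{\lambda n}\sum_{i=1}^n(a_i^t-s^t)g_i^t$
\STATE $w^{t+1}\gets w^t-\alpha u^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

To leading order, the best shift solves a problem in the plane. For $\mu\in[0,G]$ and $m=(\mu,0)$, let
\begin{equation}
\begin{aligned}
Q(\mu,A)&:=\big\{kx:\ k\in\{\beta,K\},\ x\in\R^2,\ \|x\|\le G,\ \|x-m\|\le A\big\},\\
\rad(\mu,A)&:=\min_{c\in\R}\ \max_{q\in Q(\mu,A)}\|q-cm\|.
\end{aligned}
\label{eq:planar}
\end{equation}
Let $c(\mu,A)$ be a minimizer of this scalar convex problem. If the regular mean gradient is $m$, the poisoned clients' contribution to the weighted mean lies in $\db$ times the convex hull of $Q(\mu,A)$. By symmetry, $\rad(\mu,A)$ is the radius of the smallest disk containing $Q(\mu,A)$.

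We study three rules:
\begin{itemize}
\item[(S1)] $s^t=b\delta_0$ and $\lambda=1-\delta_0$, where $\delta_0\in[0,1)$ is any guess of $\delta$;
\item[(S2)] $s^t=K\db$ and $\lambda=1-\db$;
\item[(S3)] $s^t=\db\,c(\|m^t\|,(1+\db)A)$ and $\lambda=1$, where $m^t:=n^{-1}\sum_i g_i^t$.
\end{itemize}
Under (S1) and (S2), each client can apply the shift itself and send a single vector. Apart from the projection, (S1) with $\delta_0=0$ is FairMean.

\section{Theoretical Analysis}
\label{sec:theory}

We bound the floor of each rule and then prove lower bounds for all algorithms. Norms are Euclidean, $(z)_+:=\max\{z,0\}$, and Appendix~\ref{app:proofs} contains the proofs. The following assumptions are those of~\cite{zheng2026fairmean}, where $A$ is called $A_{\mathrm{LP}}$.

\begin{assumption}
\label{ass:smooth}
The regular losses are $L$-smooth on a convex set $\cW$ that contains the iterates.
\end{assumption}

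\begin{assumption}
\label{ass:bounded}
There are $G>0$ and $A\ge0$ such that, on $\cW$,
\[
\|\nabla f_i\|\le G\quad(i\in\cR),\qquad
\|\nabla f_j-\nabla F_\cR\|\le A\quad(j\in\cP).
\]
\end{assumption}

Put $A_1:=\min\{A,G\}$ and $A_2:=\min\{A,2G\}$. The minimax floor will be governed by
\[
\rho:=\sup_{0\le\mu\le M}\rad(\mu,A).
\]

\begin{lemma}
\label{lem:rho}
For all parameters,
\begin{equation}
\max\Big\{KA_1,\ \frac{K-\beta}2M\Big\}\le\rho\le KA_1+\frac{K-\beta}2(M-A)_+ .
\label{eq:rho}
\end{equation}
The upper bound is an equality if $A\ge M$ or $A+M\le G$. In particular, it is an equality whenever $\kappa\le2$.
\end{lemma}

Write $h^t:=\nabla\Phi_\cR(w^t)$. The next lemma separates a rescaling of $h^t$ from the rest of the error.

\begin{lemma}
\label{lem:direction}
Let Assumption~\ref{ass:bounded} hold and let $s^t=s$ be constant. Then $u^t$ is an average of vectors $\gamma(\delta,a)h^t+e$ with $a\in[1,K]$ and $\|e\|\le B(\delta,a)$, where
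\[
\lambda\gamma(\delta,a):=1-\delta+\frac{\delta a-s}b,\qquad
\lambda B(\delta,a):=|\delta a-s|M+\delta|a-s|A_2 .
\]
\end{lemma}

Let $L_\Phi:=KL+\kappa G^2/\tau$, as in~\cite{zheng2026fairmean}. If the regular losses are $L$-smooth on all of $\R^d$, every statement below also holds with
\begin{equation}
L_\Phi:=(1+9\kappa/8)L.
\label{eq:newL}
\end{equation}
For such losses, neither the stepsize nor the factor $1/\alpha$ in the convergence rate deteriorates as $G^2/\tau$ grows.

\begin{lemma}
\label{lem:descent}
Let Assumptions~\ref{ass:smooth}--\ref{ass:bounded} hold, and let $\epsilon\ge0$ and $y\in[0,1)$.
\begin{itemize}
\item[(a)] If $\alpha\le1/L_\Phi$ and $\|u^t-h^t\|\le(1-y)\epsilon+y\|h^t\|$ for all $t$, then
\begin{equation}
\cG_T\le\frac{2\Phi_\cR(w^0)}{(1-y)\alpha T}+\epsilon^2.
\label{eq:bound}
\end{equation}
\item[(b)] If $\alpha\le1/(2L_\Phi)$ and $\|u^t-2h^t\|^2\le2(\|h^t\|^2+\epsilon^2)$ for all $t$, then~\eqref{eq:bound} holds with $y=0$.
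\end{itemize}
With the choice~\eqref{eq:newL}, this lemma does not need Assumption~\ref{ass:bounded}.
\end{lemma}

\begin{theorem}
\label{thm:upper}
Under Assumptions~\ref{ass:smooth}--\ref{ass:bounded}, ShiftMean satisfies~\eqref{eq:bound} in each of the following cases.
\begin{itemize}
\item[(a)] Rule (S1), with $\delta_0+\theta\delta<1$ and $\alpha\le1/L_\Phi$. Here $y=\theta\delta/(1-\delta_0)$ and
\begin{equation}
\epsilon=\frac{\delta(K-b\delta_0)A_2+\omega\kappa G/2}{1-\delta_0-\theta\delta},
\qquad \omega:=\theta\delta+|\delta-\delta_0|.
\label{eq:S1}
\end{equation}
\item[(b)] Rule (S2), with $M\le(1-6\db)A$ and $\alpha\le1/(2L_\Phi)$. Here $y=0$ and
\[
\epsilon=\db(1+\kappa)A.
\]
\item[(c)] Rule (S3), with $\db<1/3$ and $\alpha\le1/L_\Phi$. Here $y=3\db$ and
\[
\epsilon=\frac{1+2\db}{1-3\db}\,\db\rho.
\]
\end{itemize}
\end{theorem}

With $\delta_0=0$, part (a) uses no knowledge of $p$, covers every $\delta<1$, and gives $\epsilon=\delta K(A_2+M)/(1-\theta\delta)$. This is smaller than~\eqref{eq:old} whenever the latter is positive and at most the trivial bound $KG$. Indeed, $KM<\kappa G$ then gives
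\[
(1-\theta\delta)\epsilon_{\mathrm{FM}}\ge\epsilon_{\mathrm{FM}}-\delta KM>\delta K(A+M).
\]
With $\delta_0=\delta$, the term in $G$ in the numerator of~\eqref{eq:S1} is $\delta\kappa^2G/(4+2\kappa)$, compared with $2\delta\kappa G$ in~\eqref{eq:old}. The same order persists if the guess has relative error $O(\theta)$. Part (b) has no term in $G$ and needs only an upper bound on $p$.

Rule (S1) also works when heterogeneity is bounded but gradients are not.

\begin{corollary}
\label{cor:hetero}
Let the regular losses be $L$-smooth on $\R^d$. Replace the first bound in Assumption~\ref{ass:bounded} by $r^{-1}\sum_{i\in\cR}\|\nabla f_i-\nabla F_\cR\|\le\zeta$. Run (S1) without the projection and with $\alpha\le1/[(1+9\kappa/8)L]$. If $y:=(\theta\delta+\omega\kappa/2)/(1-\delta_0)<1$, then~\eqref{eq:bound} holds with
\[
\epsilon=\frac{\delta(K-b\delta_0)A+\omega\kappa b\zeta/2}{(1-\delta_0)(1-y)}.
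\]
\end{corollary}

We turn to lower bounds. Fix $n,\pl,\pb,\kappa,\tau,G,A$. An \emph{instance} consists of a dimension $d$, losses $f_1,\ldots,f_n$, and a poisoned set of size in $[\pl,\pb]$, such that Assumptions~\ref{ass:smooth}--\ref{ass:bounded} hold on $\cW=\R^d$ for some finite $L$. An algorithm may be randomized. It may know all parameters, including $L$, and all $n$ functions in their entirety; only $\cP$ is hidden. The \emph{minimax floor} $\epsilon^\star$ is the infimum over algorithms of the supremum over instances of the error floor.

\begin{theorem}
\label{thm:minimax}
Let $n\ge5$ and $\db\le1/2$. For all $\kappa,\tau,G,A$ and $\beta$, the following hold.
\begin{itemize}
\item[(a)] We have $\epsilon^\star\ge\db KA_1$. If $M\le(1-6\db)A$ and $A\le G$, then
\[
\epsilon^\star=\db(1+\kappa)A.
\]
\item[(b)] We have $\db\rho/58\le\epsilon^\star\le16\,\db\rho$. Rule (S1) with $\delta_0=\pl/n$ achieves the upper bound.
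\item[(c)] If $\db<1/3$, then
\[
\big(1-25\db^{2/3}\big)\,\db\rho\le\epsilon^\star\le\frac{1+2\db}{1-3\db}\,\db\rho.
\]
\end{itemize}
\end{theorem}

By part (c), $\epsilon^\star/(\db\rho)\to1$ as $\db\to0$, uniformly in all other parameters. For $\kappa\le2$, Lemma~\ref{lem:rho} makes this explicit:
\[
\epsilon^\star=(1+o(1))\,\db\left[(1+\kappa)\min\{A,G\}
+\frac{1+\kappa-\beta}2\Big(\frac{\kappa G}{2+\kappa}-A\Big)_+\right].
\]
Above the threshold $A=M$, knowing $p$ exactly does not improve the leading term. Below it, this knowledge can change the order. At $A=0$ and small $\kappa$, the bracket is about $\kappa G/4$ for $\beta=0$ and about $\kappa^2G/4$ for $\beta=1$.

No sharper analysis of FairMean can give this quadratic dependence.

\begin{corollary}
\label{cor:fairmean}
Let $n\ge5$ and $1\le p\le n/2$. Suppose an algorithm has floor zero whenever no client is poisoned, as FairMean does. Then its floor is at least $\delta\kappa G/228$ on some instance with exactly $p$ poisoned clients and $A=0$.
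\end{corollary}

The worst-case floor of FairMean therefore exceeds that of (S1) with $\delta_0=\delta$ by an unbounded factor as $\kappa\to0$. The corollary also shows that this gain has a necessary price, namely some bias if the anticipated attack does not occur.

\section{Numerical Comparison}
\label{sec:numerics}

\noindent\textbf{Setup.} Table~\ref{tab:bounds} evaluates the proved bounds for $G=1$ and ten clients, exactly one of which is known to be poisoned. We report no training experiments.

\begin{table}[h]
\centering
\caption{Guaranteed floors for $\delta=0.1$. Starred values equal the minimax floor.}
\label{tab:bounds}
\begin{tabular}{cccccc}
\toprule
$\kappa$ & $A$ & $\epsilon_{\mathrm{FM}}$ & $\epsilon$ in Theorem~\ref{thm:upper} & Rule & $\epsilon_{\mathrm{FM}}^2/\epsilon^2$\\
\midrule
1   & 1    & 0.4000 & $0.2000^*$ & (S2) & 4.0\\
0.5 & 0.5  & 0.1750 & $0.0750^*$ & (S2) & 5.4\\
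0.5 & 0.05 & 0.1075 & 0.0135 & (S1) & 63\\
1   & 0    & 0.2000 & 0.0192 & (S1) & 108\\
0.5 & 0    & 0.1000 & 0.0057 & (S1) & 310\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Future work.} We have not determined $\epsilon^\star$ exactly at fixed $\db$ outside the range of Theorem~\ref{thm:minimax}(a). Our lower bounds concern the whole class defined by Assumptions~\ref{ass:smooth}--\ref{ass:bounded} and floors that, like~\eqref{eq:old}, do not depend on $L$. Smaller floors may be possible for cross-entropy losses or when $L\tau/G^2$ is small.

\appendix

\section{Supporting Proofs}
\label{app:proofs}

We drop the round index when it is fixed, and write $\bar g:=\nabla F_\cR(w^t)$. We often use $\theta b=\kappa/2$, $\theta K\le\kappa$, and $K\le2b$.

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:rho}.}
We first show that, for every $\mu\in[0,G]$,
\begin{equation}
\rad(\mu,A)\le KA_1+\xi,\qquad \xi:=\frac{K-\beta}2(\mu-A)_+.
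\label{eq:radupper}
\end{equation}
If $A\ge G$ or $\mu=0$, take $c=0$. Otherwise take $c=K-\xi/\mu\in[\beta,K]$. For $\|x-m\|\le A$,
\[
\|Kx-cm\|\le KA+\xi,\qquad
\|\beta x-cm\|\le\beta A+(K-\beta)\mu-\xi\le KA+\xi,
\]
where the last step uses $(K-\beta)(\mu-A)\le2\xi$. This proves~\eqref{eq:radupper} and the upper bound in~\eqref{eq:rho}.

The radius is at least half the distance between any two points of $Q$. The set $Q(0,A)$ contains $(\pm KA_1,0)$, and $Q(M,A)$ contains $(KM,0)$ and $(\beta M,0)$. This gives the lower bound, and equality when $A\ge M$. If $A<M$ and $A+M\le G$, then $Q(M,A)$ contains $(K(M+A),0)$ and $(\beta(M-A),0)$. Half their distance equals the upper bound. Finally, $\kappa\le2$ implies $M\le G/2$, so one of the two cases applies.
\hfill$\square$

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:direction}.}
The projection is nonexpansive, and it fixes $\bar g$ and all regular gradients. Therefore
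\begin{equation}
\|g_j-\bar g\|\le A_2\qquad(j\in\cP).
\label{eq:clip}
\end{equation}
Splitting the sum that defines $u$ between $\cR$ and $\cP$ gives
\[
\lambda u=(1-\delta)h-s\bar g+\frac1n\sum_{j\in\cP}\big[a_j\bar g+(a_j-s)(g_j-\bar g)\big].
\]
For $p\ge1$, the right side is the average over $j\in\cP$ of
\[
(1-\delta)h+(\delta a_j-s)\bar g+\delta(a_j-s)(g_j-\bar g).
\]
For $p=0$, it is a single expression of this form with $\delta=0$. By~\eqref{eq:key}, $\bar g=h/b+z$ with $\|z\|\le M$. Substituting this and applying~\eqref{eq:clip} proves the claim.
\hfill$\square$

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:descent}.}
Let $q$ be the restriction of a regular loss to a unit-speed segment in $\cW$. The function $(\phi\circ q)'=a(q)q'$ is Lipschitz on the segment. Almost everywhere, its derivative is
\[
a(q)q''+\frac{\kappa\tau}{(q+\tau)^2}(q')^2.
\]
Under Assumption~\ref{ass:bounded}, this is at most $KL+\kappa G^2/\tau$.

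If instead $f_i$ is $L$-smooth on $\R^d$, then
\[
0\le f_i\big(w-\nabla f_i(w)/L\big)\le f_i(w)-\|\nabla f_i(w)\|^2/(2L),
\]
so $(q')^2\le2Lq$. With $\nu:=q/(q+\tau)$, the derivative is then at most
\[
L\big[1+\kappa\nu+2\kappa\nu(1-\nu)\big]\le(1+9\kappa/8)L.
\]

In either case, integrating twice and averaging over $\cR$ gives
\[
\Phi_\cR(w^{t+1})-\Phi_\cR(w^t)\le-\alpha\langle h,u\rangle+\frac{L_\Phi\alpha^2}2\|u\|^2.
\]
In case (a), convexity of the square yields $\|u-h\|^2\le(1-y)\epsilon^2+y\|h\|^2$. The right side is thus at most
\[
\frac\alpha2\big(\|u-h\|^2-\|h\|^2\big)\le\frac{(1-y)\alpha}2\big(\epsilon^2-\|h\|^2\big).
\]
In case (b), it is at most
\[
\frac\alpha4\big(\|u-2h\|^2-4\|h\|^2\big)\le\frac\alpha2\big(\epsilon^2-\|h\|^2\big).
\]
Sum over $t$ and use $\Phi_\cR(w^T)\ge0$.
\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:upper}.}
(a) Let $a\in[1,K]$. Since $|a-b|\le\theta b$ and $s=b\delta_0\le b$,
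\[
\lambda|\gamma(\delta,a)-1|=\frac{\delta|a-b|}b\le\theta\delta,\qquad
|\delta a-s|\le b\omega,\qquad |a-s|\le K-s.
\]
Lemma~\ref{lem:direction} now gives
\begin{equation}
(1-\delta_0)\|u-h\|\le\theta\delta\|h\|+b\omega M+\delta(K-b\delta_0)A_2.
\label{eq:S1error}
\end{equation}
As $bM=\kappa G/2$, Lemma~\ref{lem:descent}(a) applies with the stated $y$ and $\epsilon$.

(b) Since $M>0$, the hypothesis forces $A>0$ and $\db<1/6$. Let $\epsilon=\db KA$. We claim that
\begin{equation}
\big(2-\gamma(\delta,a)\big)^2+\big(B(\delta,a)/\epsilon\big)^2\le2
\qquad\text{on }[0,\db]\times[1,K].
\label{eq:corner}
\end{equation}
Given~\eqref{eq:corner}, the Cauchy--Schwarz inequality shows that each vector in Lemma~\ref{lem:direction} satisfies
\[
\|\gamma h+e-2h\|\le|2-\gamma|\,\|h\|+B\le\sqrt{2(\|h\|^2+\epsilon^2)}.
\]
Their average $u$ satisfies the same bound, and Lemma~\ref{lem:descent}(b) finishes the proof.

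The left side of~\eqref{eq:corner} is convex in each variable separately, so we only need to check the corners. For $0\le x\le2/5$, we have $(1+x)^2+(1-2x)^2\le2$. It therefore suffices to show at each corner that $x:=1-\gamma$ lies in $[0,2/5]$ and that $B\le(1-2x)\epsilon$. Note that $\db/\lambda<1/5$.

At $(\db,K)$, we have $x=0$ and $B\le\epsilon$.

At $\delta=0$, we have $x=\theta\db/\lambda$ and $B=\db KM/\lambda$. The required inequality is $M\le(1-\db-2\theta\db)A$, which follows from the hypothesis.

At $(\db,1)$, we have $x=2\theta\db/\lambda$. Using $|1-\db K|\le1-\db+\db\kappa$ and the hypothesis,
\[
\frac{\lambda B}{\db}\le\kappa M+|1-\db K|A
\le\big[1-\db+(1-5\db)\kappa\big]A
\le(1-\db-4\theta\db)KA
=\frac{\lambda(1-2x)\epsilon}{\db}.
\]
This proves~\eqref{eq:corner}.

(c) Let $m=m^t$, $c=s^t/\db$, and $R=\rad(\|m\|,(1+\db)A)$. By~\eqref{eq:clip}, $\|m-\bar g\|\le\db A_2$. Hence every $j\in\cP$ has $\|g_j-m\|\le(1+\db)A$ and $\|g_j\|\le G$. The vectors $m$ and $g_j$ span at most a plane, so~\eqref{eq:planar} and convexity give $\|kg_j-cm\|\le R$ for all $k\in[\beta,K]$. For $p\ge1$,
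\[
u-(1-\delta)h=\frac\db p\sum_{j\in\cP}\Big(\frac{pa_j}{\pb}g_j-cm\Big),
\qquad \frac{pa_j}{\pb}\in[\beta,K].
\]
For $p=0$, we have $\beta=0$, so $0\in Q$ and $\|u-h\|=\db\|cm\|\le\db R$. In both cases,
\[
\|u-h\|\le\db\|h\|+\db R.
\]

It remains to bound $R$. Put $M_1:=\max\{M,A_1\}$. By~\eqref{eq:rho} and~\eqref{eq:radupper}, $\rad(\mu,A)\le\rho\le KM_1$ for all $\mu\le M_1$. Let $\chi:=1+2\db+\|h\|/(bM_1)$. From~\eqref{eq:key} and $A_2\le2M_1$,
\[
\|m\|\le M+\|h\|/b+\db A_2\le\chi M_1.
\]
Since $\chi\ge1+\db$, we have $Q(\|m\|,(1+\db)A)\subseteq\chi\,Q(\|m\|/\chi,A)$. Thus
\[
R\le\chi\rho\le(1+2\db)\rho+2\|h\|.
\]
It follows that $\|u-h\|\le(1+2\db)\db\rho+3\db\|h\|$, and Lemma~\ref{lem:descent}(a) applies.
\hfill$\square$

\medskip
\noindent\emph{Proof of Corollary~\ref{cor:hetero}.}
Let $z=\bar g-h/b$. The first inequality in~\eqref{eq:key} gives $\|z\|\le\theta(\zeta+\|h\|/b+\|z\|)$. Since $1-\theta=1/b$, we obtain $\|z\|\le\theta(b\zeta+\|h\|)$. The derivation of~\eqref{eq:S1error} remains valid with this bound in place of $M$ and with $A$ in place of $A_2$. Apply Lemma~\ref{lem:descent}(a) with~\eqref{eq:newL}.
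\hfill$\square$

\medskip
The lower bounds rest on the following observation. Fix the losses, and let $S$ be a random set each of whose values is the regular set of a valid instance. The iterates of any algorithm are independent of $S$. Consequently,
\begin{equation}
\inf_w\ \E\|\nabla\Phi_S(w)\|^2\ge\epsilon^2
\label{eq:bayes}
\end{equation}
implies that the floor is at least $\epsilon$ on one of these finitely many instances. In our constructions, all clients use one loss function and hold one sample with the same feature. They differ only in their labels, so every choice of $S$ is a label poisoning attack.

Two auxiliary lemmas reduce~\eqref{eq:bayes} to finite geometry. A \emph{configuration} is a list of pairs $(a_i,g_i)$ with $a_i\in\{1,K\}$, $g_i\in\R^d$, and $\|g_i\|\le G$. Given a configuration of $n$ pairs, call $S$ \emph{admissible} if $\pl\le n-|S|\le\pb$ and every $g_j$ with $j\notin S$ is within $A$ of $|S|^{-1}\sum_{i\in S}g_i$.

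\begin{lemma}
\label{lem:global}
Let $S$ be a random admissible set, and put
\[
H:=\frac1n\sum_{i\in S}a_ig_i,\qquad W:=\frac Gn\sum_{i\in S}a_i.
\]
Suppose $\E H=0$. Let $\sigma_H:=(\E\|H\|^2)^{1/2}$, let $\sigma_W$ be the standard deviation of $W$, and let $D:=(2\sigma_H+\sigma_W)/\E W$. For every $\epsilon\in[0,\sigma_H/\sqrt{1+D^2})$, there are losses for which every value of $S$ gives a valid instance and~\eqref{eq:bayes} holds.
\end{lemma}

\noindent\emph{Proof.}
Let $\Pi(x):=x/(1+\|x\|)$ and $\nu:=\|\Pi(x)\|$. The Jacobian of $\Pi$ is
\[
J(x)=\frac{I}{1+\|x\|}-\frac{xx^\top}{\|x\|(1+\|x\|)^2},\qquad J(0)=I.
\]
It is symmetric, with eigenvalues in $\{1-\nu,(1-\nu)^2\}$. It is also Lipschitz, since it is continuous and has bounded derivative off the origin.

For $\eta>0$, put $c_i=0$ if $a_i=1$ and $c_i=1/\eta$ if $a_i=K$. Give client $i$ the label $(c_i,g_i)$ and the loss
\[
f_i(w):=c_i+\eta\Big[G\big(1+\|x\|-\log(1+\|x\|)\big)+\langle g_i,\Pi(x)\rangle\Big],\qquad x:=w/\eta.
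\]
Then $c_i\le f_i(w)\le c_i+G(2\eta+\|w\|)$ and
\[
\nabla f_i(w)=G\,\Pi(x)+J(x)g_i.
\]
This gradient is Lipschitz and has norm at most $G\nu+(1-\nu)G=G$. For $j\notin S$, the vector $\nabla f_j-\nabla F_S=J(g_j-|S|^{-1}\sum_{i\in S}g_i)$ has norm at most $A$. Every admissible $S$ therefore gives a valid instance.

Let $\eta\to0$; all $o(1)$ terms below are uniform in $w$. Everywhere, $a_i-o(1)\le a(f_i(w))\le K$.

If $\|w\|>\sqrt\eta$, then $\nu=1-o(1)$ and every gradient equals $Gw/\|w\|+o(1)$. Hence
\[
\|\nabla\Phi_S(w)\|\ge W-o(1)\ge\|H\|-o(1),
\]
and $\E\|\nabla\Phi_S(w)\|^2\ge\sigma_H^2-o(1)$.

If $\|w\|\le\sqrt\eta$, then $a(f_i(w))=a_i+o(1)$ for all $i$. Thus
\[
\frac{|S|}n\nabla\Phi_S(w)=U+o(1),\qquad U:=J(x)H+W\,\Pi(x).
\]
We have $\|\E U\|=\nu\,\E W$. By the triangle inequality in $L^2$,
\[
\big(\E\|U-\E U\|^2\big)^{1/2}\ge(1-\nu)^2\sigma_H-\nu\sigma_W\ge\sigma_H-D\|\E U\|.
\]
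The Cauchy--Schwarz inequality now yields $\sigma_H^2\le(1+D^2)\,\E\|U\|^2$. Since $|S|\le n$, we conclude that $\E\|\nabla\Phi_S(w)\|^2\ge\sigma_H^2/(1+D^2)-o(1)$ for all $w$.
\hfill$\square$

\begin{lemma}
\label{lem:background}
Let $N\ge1$ be an integer, and let $\ell\ge0$ and $m,Z\in\R^d$ satisfy
\[
N\|m\|+\|Z\|/b\le(N-1-\ell)M.
\]
Then there is a configuration of $N$ pairs with $\sum_ig_i=Nm$ and $\sum_ia_ig_i=-Z$, at least $\ell$ of which have weight $K$.
\end{lemma}

\noindent\emph{Proof.}
Put $X:=(KNm+Z)/\kappa$ and $Y:=-(Nm+Z)/\kappa$. Then $X+Y=Nm$, $X+KY=-Z$, and
\[
\frac{\|X\|+\|Y\|}G\le\frac{2bN\|m\|+2\|Z\|}{\kappa G}=\frac{N\|m\|+\|Z\|/b}M\le N-1-\ell.
\]
Divide $X$ equally among $\lceil\|X\|/G\rceil$ clients of weight $1$, using none if $X=0$. More than $\|Y\|/G+\ell$ clients remain. Give them weight $K$ and divide $Y$ equally among them.
\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:minimax}.}
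(a) This part adapts the usual two-instance argument; compare~\cite{peng2025mean}. Take disjoint sets $P_+$ and $P_-$ of size $\pb$, with complements $S_+$ and $S_-$. Let $x_i=\pm(1-\db)A_1$ on $P_\pm$ and $x_i=0$ elsewhere. On $\R$, define $f_i(w):=C+\psi(w+x_i)$, where $C>0$ and $\psi$ is the Huber function with $\psi(0)=0$ and $\psi'(z)=\max\{-G,\min\{z,G\}\}$.

Since $\psi'$ is $1$-Lipschitz, every $j\in P_\pm$ satisfies
\[
|f_j'-F_{S_\pm}'|\le\frac1{n-\pb}\sum_{i\in S_\pm}|x_j-x_i|=\frac{n(1-\db)A_1}{n-\pb}=A_1.
\]
Both $S_+$ and $S_-$ thus give valid instances. For $|w|\le\db A_1$, all arguments $w+x_i$ lie in $[-G,G]$, so $F'_{S_\pm}(w)=w\mp\db A_1$. Both derivatives are nondecreasing, and hence $|F'_{S_+}|+|F'_{S_-}|\ge2\db A_1$ on all of $\R$. Moreover,
\[
|\Phi'_{S_\pm}-KF'_{S_\pm}|\le\frac{\kappa\tau G}{C+\tau}.
\]
Choose $S$ uniformly from $\{S_+,S_-\}$ in~\eqref{eq:bayes} and let $C\to\infty$. This gives $\epsilon^\star\ge\db KA_1$. The equality follows from Theorem~\ref{thm:upper}(b).

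(b) For the lower bound, let $d=1$ and
\[
j:=\min\big\{\pl,\lfloor(n-\pb)/2\rfloor\big\},\qquad N:=n-\pb-j.
\]
Since $n-\pb\ge\max\{3,\pb\}$, we have $j\ge\pl/3$, $N\ge2$, and $\pb\le2N$. Set
\[
m:=M/6,\qquad V_1:=j,\qquad V_2:=K(j+\pb-\pl),\qquad Z:=m(V_1+V_2)/2.
\]
Then $Z\le mb\pb$, so $Nm+Z/b\le NM/2\le(N-1)M$. Lemma~\ref{lem:background} with $\ell=0$ supplies $N$ background clients. Add $j$ clients with pair $(1,m)$ and $\pb$ clients with pair $(K,m)$.

Let $S_1$ consist of the background and the $j$ added clients of weight $1$. Let $S_2$ consist of the background and $j+\pb-\pl$ of the added clients of weight $K$. These sets omit $\pb$ and $\pl$ clients, respectively. Both have mean gradient $m$, so both are admissible even for $A=0$.

For $S$ uniform on $\{S_1,S_2\}$, we have $H=\pm m(V_2-V_1)/(2n)$ and
\[
V_2-V_1=\kappa j+K(\pb-\pl)\ge\pb(K-\beta)/3.
\]
Thus $\E H=0$ and $\sigma_H\ge\db(K-\beta)M/36$. Since $\sigma_H=|H|\le W$, we have $\sigma_H\le\E W$. Also $\sigma_W\le\E W$, because $W$ is uniform on two nonnegative values. Hence $D\le3$, and Lemma~\ref{lem:global} with $36\sqrt{10}<114$ gives
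\begin{equation}
\epsilon^\star\ge\db(K-\beta)M/114.
\label{eq:orderlower}
\end{equation}
Combining~\eqref{eq:rho}, part (a), and~\eqref{eq:orderlower} yields $\db\rho\le(1+57)\epsilon^\star$.

For the upper bound, take $\delta_0=\beta\db$. Then
\[
\omega\kappa G/2\le\db\big[\kappa/2+(1-\beta)b\big]M\le\db(K-\beta)M\le2\db\rho,
\qquad \delta KA_2\le2\db\rho.
\]
If $\theta\db\le1/4$, the denominator in~\eqref{eq:S1} is at least $1/4$, so the floor is at most $16\db\rho$. Otherwise $\theta>1/2$ and $\kappa>2$, and every point satisfies
\[
\|\nabla\Phi_\cR\|\le KG\le\tfrac32\kappa G\le6\db\kappa M\le12\db\rho.
\]

(c) The upper bound is Theorem~\ref{thm:upper}(c). If $A\ge M$, the lower bound follows from part (a) and Lemma~\ref{lem:rho}. Assume $A<M$, and put $\xi:=24\db^{2/3}\ge24\db$. We may assume $\xi<1$, since otherwise there is nothing to prove.

Fix $\mu\in[0,M]$, and let $m=(\mu,0)$ and $R=\rad(\mu,A)$. The center $z$ of the smallest disk containing the compact set $Q(\mu,A)$ lies in the convex hull of the points of that set on the boundary circle. Otherwise, moving $z$ slightly toward this hull would reduce the radius. By Carath\'eodory's theorem, there is a probability vector $(\pi_1,\pi_2,\pi_3)$ with
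\[
z=\sum_{l=1}^3\pi_lk_lx_l,\qquad \|k_lx_l-z\|=R,
\]
where $k_l\in\{\beta,K\}$, $\|x_l\|\le G$, and $\|x_l-m\|\le A$.

Form disjoint groups $P_1,P_2,P_3$. If $k_l=K$, group $P_l$ has $\pb$ clients of weight $K$. If $k_l=\beta$, it has $\pl$ clients of weight $1$. Its total weight is $\pb k_l$ in both cases. Give each of its members the gradient $(1-\xi)x_l$.

There remain $N\ge n-3\pb$ clients. Let
\[
Z:=(1-\xi)\pb\sum_{l=1}^3(1-\pi_l)k_lx_l.
\]
As $\|x_l\|\le2M$, we have $\|Z\|\le4\pb KM\le8\pb bM$. Since $\xi n/2\ge12\pb$,
\[
\xi N\ge\xi n-3\pb\ge\xi n/2+8\pb+1.
\]
Lemma~\ref{lem:background} therefore applies with mean $(1-\xi)m$, this $Z$, and $\ell=\xi n/2$. We use it to assign pairs to the remaining clients.

Let $S_l$ be the complement of $P_l$. Its mean gradient is within $2\pb(1-\xi)A/(n-\pb)\le4\db(1-\xi)A$ of $(1-\xi)m$. The gradients in $P_l$ are thus within $(1+4\db)(1-\xi)A\le A$ of that mean, so $S_l$ is admissible.

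Let $S=S_l$ with probability $\pi_l$. The weighted sum of all $n$ gradients is $(1-\xi)\pb z$, so
\[
H=(1-\xi)\db\,(z-k_lx_l)\qquad\text{when }S=S_l.
\]
Hence $\E H=0$ and $\sigma_H=(1-\xi)\db R\le\db KG$. Further, $W$ equals a constant minus $\db Gk_l$, so $\sigma_W\le\db KG$. The background clients of weight $K$ ensure $W\ge\xi KG/2$. It follows that $D\le6\db/\xi=\db^{1/3}/4$, and Lemma~\ref{lem:global} gives
\[
\epsilon^\star\ge\frac{1-24\db^{2/3}}{\sqrt{1+\db^{2/3}/16}}\,\db R\ge\big(1-25\db^{2/3}\big)\db R.
\]
Take the supremum over $\mu\in[0,M]$.
\hfill$\square$

\medskip
\noindent\emph{Proof of Corollary~\ref{cor:fairmean}.}
Use the construction behind~\eqref{eq:orderlower} with $\pl=0$, $\pb=p$, and $A=0$. The floor is at least $\delta KM/114\ge\delta\kappa G/228$ on one of its two instances. The set $S_2$ contains all clients, so the floor on that instance is zero. The bound therefore holds for $S_1$, which omits exactly $p$ clients.
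\hfill$\square$

\end{document}
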